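# Pointwise Accuracy of Self-Consistent Fokker-Planck Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-consistent solver learns the velocity field of a Fokker-Planck equation by minimizing a Sobolev norm of a fixed-point residual, weighted by the learned density. It can then report a density value at any point. The derivative terms of this norm are known to be unnecessary for convergence in KL divergence. We determine what they do provide.

Let $R_k$ be the potential function with $k$ derivatives, and let $\varepsilon=R_k/\eta^2$ be small. In dimension $d$, the worst-case probability that the reported log-density is off by more than $\eta$ is $\Theta(\varepsilon^{d/(d-2k)})$ if $d>2k$, is $\exp(-\Theta(1/\varepsilon))$ if $d=2k$, and is zero if $d<2k$. The constants do not depend on the learned field, and the lower bounds hold for every smooth instance. For $d\ge3$ and $1\le k\le d/2$, the potential controls the Rényi divergences exactly up to order $d/(d-2)$, whatever the value of $k$, and it does not control the reverse KL divergence. The main proof replaces the learned density, a weight that may degenerate, by a nearly subharmonic barrier.

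## 1 Introduction

We study solvers for the Fokker-Planck equation (FPE)
$$
\partial_t\alpha+\operatorname{div}(\alpha f^*)=0,\qquad f^*=-\nabla V-\nabla\log\alpha,\qquad \alpha(0,\cdot)=\alpha_0, \tag{1}
$$
on a $d$-dimensional torus $\mathcal X$ and a time interval $[0,T]$. A hypothesis velocity field $f$ transports $\alpha_0$ to densities $\rho_t$. Its failure to be self-consistent is measured by
$$
\delta=f+\nabla V+\nabla\log\rho,\qquad R_k(f)=\sum_{i=0}^k\int_0^T\!\!\int_{\mathcal X}|\nabla^i\delta|^2\rho\,dx\,dt. \tag{2}
$$

Shen et al. (2022) introduced the potential function $R_2$ and showed how to evaluate it along particle trajectories. They proved $W_2^2(\rho_t,\alpha_t)\le CR_2(f)$, with $C$ depending on derivative bounds for $f$. Boffi and Vanden-Eijnden (2023) and Shen and Wang (2023) proved that $R_0$ already controls $\mathrm{KL}(\rho_t,\alpha_t)$, and later solvers omit the derivative terms (Li et al., 2023; Zhou et al., 2025). For diffusion models, Lu et al. (2022) used derivatives of the score error to bound a Fisher divergence, assuming that these errors and the Hessian of the learned log-density are uniformly bounded. Pointwise estimates for FPEs are available when the drift is sufficiently integrable. For example, integrability of order above $d+2$ against the solution gives an upper bound on the density (Bogachev et al., 2015). The potential (2) gives only square integrability.

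A principal attraction of these solvers is that they return the number $\log\rho_t(x)$ at any query point $x$. We ask how often this number is wrong, and whether the derivative terms in (2) make a difference. The KL bound shows that an error larger than $\eta\in(0,1]$ has probability $O(R_0/\eta^2)$. We know of no better earlier bound that is uniform in $f$. Our main contribution is the sharp answer for every $d$ and $k$.

> With $\varepsilon=R_k(f)/\eta^2$ small, the worst-case probability of an error larger than $\eta$ is
> $$0\ \ \text{if } d<2k,\qquad e^{-\Theta(1/\varepsilon)}\ \ \text{if } d=2k,\qquad \Theta\big(\varepsilon^{d/(d-2k)}\big)\ \ \text{if } d>2k.$$
> In particular, the original potential $R_2$ certifies the log-density at every point if and only if $d\le3$.

These are the exponents of the Sobolev embedding, but that embedding cannot be applied to (2), because the weight $\rho$ is produced by the field being judged. When $d\ge2k$, a field of arbitrarily small potential can isolate some mass behind a near-vacuum. It can then compress that mass with a linear residual, which higher derivatives do not see. As a result, the Sobolev prediction is false for the moments of $\rho/\alpha$: derivatives of order $2,\dots,\lfloor d/2\rfloor$ give no more integrability than the first. We show that the prediction nevertheless holds for the probability of an error.

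## 2 Preliminaries

**Boundary Condition.** We impose periodic boundary conditions and normalize the period, so that $\mathcal X=\mathbb R^d/\mathbb Z^d$ has volume one. The data and the hypothesis fields are smooth, as specified in Section 4.

**Learned Density and Failure Probability.** The learned density is the solution of $\partial_t\rho+\operatorname{div}(\rho f)=0$ with $\rho_0=\alpha_0$. We write
$$
u=\rho/\alpha,\qquad h=\log u,\qquad \mathsf P_t(f;\eta)=\int_{\{|h(t,\cdot)|>\eta\}}\frac{\alpha_t+\rho_t}{2}\,dx .
$$
A bound on $\mathsf P_t$ therefore covers query points drawn from the true density or from the learned one.

**Notations.** We use $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|_s$ for the norm of $L^s(\mathcal X,dx)$. The spaces $H^j$ and $W^{1,s}$ are unweighted. For $d\ge3$ we set $2^*=2d/(d-2)$. The integrand in time of $R_k$ is
$$e_k(t)=\sum_{i\le k}\int|\nabla^i\delta|^2\rho_t .$$
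The Rényi divergence of order $\beta>1$ is $D_\beta(\rho_t,\alpha_t)=\frac1{\beta-1}\log\int\alpha_tu^\beta$, which is nondecreasing in $\beta$. Unless stated otherwise, the positive constants $C,c$ depend only on $(d,k,T,V,\alpha_0)$ and may change from line to line.

## 3 Methodology

### 3.1 The Equation for the Density Ratio

By (2), $\partial_t\rho=\Delta\rho+\operatorname{div}(\rho(\nabla V-\delta))$. Define
$$
v=\delta-\nabla V-2\nabla\log\alpha,\qquad a=\alpha^{-1}\operatorname{div}(\alpha\delta),\qquad \mathcal L=\partial_t+v\cdot\nabla-\Delta .
$$
For any function $Z$, equation (1) gives
$$\alpha(\mathcal LZ+aZ)=\partial_t(\alpha Z)-\Delta(\alpha Z)-\operatorname{div}(\alpha Z(\nabla V-\delta)).$$
Hence
$$
\mathcal Lu=-au,\qquad \frac{d}{dt}\int\alpha Z=\int\alpha(\mathcal LZ+aZ). \tag{3}
$$
Note also that $|a|\le C(|\delta|+|\nabla\delta|)$.

The orders $k=0,1$ can be treated by differentiating the entropy and the Fisher information. The first two bounds below come from the entropy calculation of Boffi and Vanden-Eijnden (2023) and Shen and Wang (2023). The third is a calculation of Bakry-Émery type. Appendix A contains the proof.

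**Proposition 1.** *Let $\kappa=\sup\|\nabla f^*\|_{\mathrm{op}}+\sup\|\nabla^2\log\alpha\|_{\mathrm{op}}$. For all $t\in[0,T]$,*
$$
\mathrm{KL}(\rho_t,\alpha_t)\le\tfrac14R_0,\qquad \int_0^T\!\!\int\rho\big(|f-f^*|^2+|\nabla h|^2\big)\le R_0,\qquad \int\rho_t|\nabla h|^2\le(\tfrac12+2\kappa)R_1 .
$$

Since $\int\alpha(\sqrt u-1)^2\le \mathrm{KL}(\rho,\alpha)$ and $\rho|\nabla h|^2=4\alpha|\nabla\sqrt u|^2$, at every time we have
$$
\|\sqrt u-1\|_2^2\le CR_0,\qquad \|\sqrt u-1\|_{H^1}^2\le CR_1. \tag{4}
$$

### 3.2 Weights that Support a Sobolev Inequality

To use higher derivatives of $\delta$ we need a weighted Sobolev inequality. The weight $\rho$ need not satisfy one with a uniform constant, so we look for a smaller weight that does.

Call $\psi\in H^1$ *admissible* if $0\le\psi\le1$ and $\Delta\psi\ge-\psi$ weakly. The second condition means that $\int\nabla\psi\cdot\nabla\zeta\le\int\psi\zeta$ for all nonnegative $\zeta\in H^1\cap L^\infty$.

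**Lemma 2.** *Let $d\ge3$, $2^*\le s'<\infty$ and $1/s\le1/d+1/s'$. For every admissible $\psi$ and every smooth tensor field $g$,*
$$
\|\psi g\|_{s'}\le C_d\,s'\,\big\|\psi(|g|+|\nabla g|)\big\|_s .
$$

The constant does not depend on $\psi$. The proof, in Appendix B, combines the classical ground-state substitution (see Davies, 1989) with Moser's device of taking powers.

### 3.3 Designing the Barrier

Suppose that $d\ge3$, $1\le k\le d/2$ and $R:=R_k(f)>0$. If $d>2k$, put $p=2d/(d-2k)$. If $d=2k$, let $p\in[2^*,\infty)$ be arbitrary. Define $m\ge1$ and $q$ by
$$
m=\frac p{2^*},\qquad \frac1q=\frac12-\frac{k-1}d,\qquad\text{so that}\qquad \frac1q\le\frac1d+\frac1p. \tag{5}
$$
The constants $C$ will not depend on $p$.

We construct a function $\Phi$ with values in $(0,1]$ that marks the regions of low density together with the regions they enclose. With it we associate
$$
\phi=\Phi^{1/m},\qquad \psi=1-\phi,\qquad F(\Phi)=\int\tfrac12|\nabla\Phi|^2+W(\Phi),\qquad W(z)=\int_0^z\!w(1-w)_+\,dw .
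$$
For $0\le\Phi\le1$ we have $F(\Phi)\ge\frac16\|\Phi\|_{H^1}^2$.

Fix a grid $t_j=jT/n$. Start from the constant $\Phi_0=\min\{1/2,R^{m/2}\}$ and alternate the following two steps.

**Evolution.** On $[t_j,t_{j+1})$, solve
$$
\mathcal L\Phi=\tfrac m2\,|a|\,\phi^{m-1}\psi. \tag{6}
$$
The right side is Lipschitz in $\Phi\in[\Phi_0,1]$, and the constants $\Phi_0$ and $1$ are a subsolution and a supersolution. Initial data in $H^1$ with values in $[\Phi_0,1]$ therefore give a unique solution in $H^1_tL^2_x\cap L^2_tH^2_x$ with values in the same interval.

**Projection.** At $t_{j+1}$, replace $\Phi$ by a minimizer of $F$ over $\{\tilde\Phi\in H^1:\tilde\Phi\ge\Phi(t_{j+1}-)\}$. Truncation at $1$ does not increase $F$, so the direct method gives a minimizer with values in $[\Phi_0,1]$.

A projection can only increase $\Phi$ and decrease $F$. It is a variant of the least superharmonic majorant of potential theory, with $F$ in the role of a capacity.

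## 4 Analysis

We begin with the assumptions, which are qualitative.

**Assumption 1 (Regularity of the instance).** *$V$ is smooth on $[0,T]\times\mathcal X$, and $\alpha_0$ is a smooth positive probability density.*

**Assumption 2 (Regularity of the hypothesis velocity field).** *$f$ is smooth on $[0,T]\times\mathcal X$. No bound on $f$ or its derivatives is imposed.*

Under these assumptions $\alpha$ and $\rho$ are smooth and positive. All our results are stated under them.

**Theorem 3 (main result).** *Let $k\ge0$, $t\in[0,T]$, $\eta\in(0,1]$ and $\varepsilon=R_k(f)/\eta^2$.*

1. *If $d<2k$ and $\varepsilon\le c$, then $|h|\le\eta$ everywhere.*
2. *If $d=2k$, then $\mathsf P_t(f;\eta)\le Ce^{-c/\varepsilon}$.*
3. *If $d>2k$, then $\mathsf P_t(f;\eta)\le C\varepsilon^{d/(d-2k)}$.*

**Theorem 4 (sharpness).** *Let $d\ge2k$ and $t\in(0,T]$. For every instance, all sufficiently small $\varepsilon>0$ and all $\eta\in(0,1]$, there is a field $f$ with $R_k(f)\le\varepsilon\eta^2$ and*
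$$
\mathsf P_t(f;\eta)\ge e^{-C/\varepsilon}\ \ \text{if }d=2k,\qquad \mathsf P_t(f;\eta)\ge c\,\varepsilon^{d/(d-2k)}\ \ \text{if }d>2k .
$$

The next theorem concerns the size of the errors on the exceptional set.

**Theorem 5 (size of the errors).**

1. *If $d\ge3$, then $D_{d/(d-2)}(\rho_t,\alpha_t)\le CR_1(f)$ for all $t$.*
2. *If $d\ge2k$, then every instance admits fields $f_n$ with $R_k(f_n)\to0$ along which*
$$\mathrm{KL}(\alpha_T,\rho_T)\to\infty\qquad\text{and}\qquad\int_0^T\|f_n-f^*\|_2^2\,dt\to\infty .$$
*If also $d\ge3$, then $D_\beta(\rho_T,\alpha_T)\to\infty$ along the same sequence for every $\beta>d/(d-2)$.*

Taking $k=2$ and using the second bound of Proposition 1, we obtain the following.

**Corollary 6.** *The condition $R_2(f_n)\to0$ forces uniform convergence of the learned log-densities if and only if $d\le3$. The same threshold holds for convergence of $f_n$ to $f^*$ in the unweighted space $L^2([0,T]\times\mathcal X)$.*

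**Remark 7.** The unweighted velocity error is the analogue of the score estimation error in the experiment of Shen et al. (2022). Theorem 5 does not conflict with their analysis, since our sequences do not satisfy their uniform derivative bounds. Our constants depend on $d$ and on the true solution, including $\min\alpha$, and our results concern the exact potential rather than its Monte Carlo estimate.

We now prove Theorem 3. The idea is that the barrier lies below $\sqrt u$, so the potential controls $\delta$ with the weight $\psi$. Lemma 2 improves this control, and the improvement keeps the barrier close to $1$. Lemmas 8 to 11 are in the setting of Section 3.3.

**Lemma 8.** *We have $\psi^2\le u$ at all times, and $\psi(t_j,\cdot)$ is admissible for every $j$.*

*Proof.* By (3) and concavity of the square root, $\mathcal L\sqrt u\ge-\frac12|a|\sqrt u$. By (6) and concavity of $z^{1/m}$, $\mathcal L\psi\le-\frac12|a|\psi$. Initially $\psi\le1=\sqrt u$, and projections can only decrease $\psi$. The comparison principle gives the first claim.

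At a grid time, minimality gives
$$\int\nabla\Phi\cdot\nabla\zeta+\Phi(1-\Phi)\zeta\ge0$$
for all nonnegative $\zeta\in H^1\cap L^\infty$. This also holds for the constant $\Phi_0$. Replace $\zeta$ by $\frac1m\Phi^{1/m-1}\zeta$. The resulting term containing $|\nabla\Phi|^2$ is nonpositive, so
$$
\int\nabla\psi\cdot\nabla\zeta\le\int\tfrac1m\phi(1-\Phi)\zeta\le\int\psi\zeta .
$$
The last step uses $1-\phi^m\le m\psi$. ∎

Set
$$G=\psi(|\delta|+|\nabla\delta|),\qquad S=m\|\phi^{m-1}G\|_2 .$$
Equation (6) gives $\|\mathcal L\Phi\|_2\le CS$. The next lemma shows that the energy depends on $\delta$ only through the weighted quantity $S$, although the transport term in $\mathcal L$ carries no weight.

**Lemma 9.** *For almost every time,*
$$
\frac{d}{dt}F(\Phi)+\frac12\|\Delta\Phi\|_2^2\le C\big(F(\Phi)+S^2\big).
$$

*Proof.* We use an inequality in the spirit of Lions and Villani (1995). For smooth $z>0$, integration by parts and $\|\nabla^2z\|_2=\|\Delta z\|_2$ give
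$$
\int\frac{|\nabla z|^4}{z^2}=\int\frac{|\nabla z|^2\Delta z+2\nabla^2z(\nabla z,\nabla z)}{z}\le3\|\Delta z\|_2\Big\|\frac{|\nabla z|^2}z\Big\|_2 .
$$
Thus $\||\nabla z|^2/z\|_2\le3\|\Delta z\|_2$. By approximation and Fatou's lemma this holds for nonnegative $z\in H^2$, with the quotient set to zero where $z=0$. Applying it to $\Phi$ and to $1-\Phi$ yields
$$
\Big\|\frac{|\nabla\Phi|^2}{\Phi(1-\Phi)}\Big\|_2\le6\|\Delta\Phi\|_2 . \tag{7}
$$

Write $F=F(\Phi(t))$, so that
$$
F'=\int\big(-\Delta\Phi+W'(\Phi)\big)\big(\Delta\Phi-v\cdot\nabla\Phi+\mathcal L\Phi\big).
$$
The term $\Delta\Phi$ in the second factor contributes $-\|\Delta\Phi\|_2^2-\int W''(\Phi)|\nabla\Phi|^2\le-\|\Delta\Phi\|_2^2+2F$. The term $\mathcal L\Phi$ contributes at most $CS(\|\Delta\Phi\|_2+\sqrt F)$. After an integration by parts, the transport term contributes
$$
\int\tfrac12(\operatorname{div}v)|\nabla\Phi|^2-\nabla v(\nabla\Phi,\nabla\Phi)-\Phi(1-\Phi)\,v\cdot\nabla\Phi .
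$$
The fixed smooth field $v-\delta$ accounts for at most $CF$ of this. For the part containing $\delta$, we use $\Phi(1-\Phi)\le m\phi^{m-1}\psi$ and (7):
$$
\int|\nabla\delta||\nabla\Phi|^2\le6S\|\Delta\Phi\|_2,\qquad \int\Phi(1-\Phi)|\delta||\nabla\Phi|\le S\|\nabla\Phi\|_2 .
$$
Young's inequality completes the proof. ∎

We can now bound underestimation of the density.

**Lemma 10.** *If $n$ is large enough, depending on $f$ and $p$, then*
$$
\int_0^T\|G\|_q^2\,dt\le CR,\qquad \int_0^T\|\psi\delta\|_p^2\,dt\le Cp^2R, \tag{8}
$$
$$
\sup_t\|\Phi\|_{H^1}^2+\int_0^T\big(\|\Phi\|_{H^2}^2+S^2\big)dt\le(CpR)^m. \tag{9}
$$
*Consequently, $\int(1-u)_+^p\le(CpR)^{p/2}$ at every time.*

*Proof.* At a grid time, apply Lemma 2 successively to the derivatives of $\delta$, passing through the exponents $1/s_i=1/2-i/d$ for $0\le i\le k-1$. Since $s_{k-1}=q$ and $\psi^2\le u\le C\rho$, we obtain
$$
\|G(t_j)\|_q^2\le C\sum_{i\le k}\|\psi\nabla^i\delta\|_2^2\le Ce_k(t_j).
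$$
By (5), one more application gives $\|\psi\delta\|_p^2\le Cp^2e_k(t_j)$.

To pass to other times, note that $S$ is bounded by a constant that depends on $f$ and $p$ but not on $n$. Projections do not increase $F$, so Lemma 9 and (6) give
$$\sum_j\int_{t_j}^{t_{j+1}}\|\partial_t\Phi\|_2^2\,dt\le C_{f,p}.$$
Hence $\|\Phi(t)-\Phi(t_j)\|_2^2\le C_{f,p}T/n$ for $t\in[t_j,t_{j+1})$. Since $|\psi(t)-\psi(t_j)|\le|\Phi(t)-\Phi(t_j)|^{1/m}\le1$, the difference $\psi(t)-\psi(t_j)$ tends to zero in $L^p$ and $L^q$, uniformly in $t$. By smoothness of $\delta$ and $\rho$, the two bounds at grid times therefore hold at all times, up to a uniform error $o(1)$ as $n\to\infty$. Since $R>0$, this proves (8).

Next, (5) gives $\frac2q+\frac{2-2/m}{2^*}\le1$. By the Hölder and Sobolev inequalities,
$$
S^2\le m^2\|G\|_q^2\|\Phi\|_{2^*}^{2-2/m}\le Cm^2\|G\|_q^2F^{1-1/m}. \tag{10}
$$
Lemma 9 now yields
$$(F^{1/m})'\le CF^{1/m}+Cm\|G\|_q^2 .$$
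We have $F(\Phi_0)^{1/m}\le R$, and all jumps of $F$ are downward. Grönwall's inequality and (8) give $F\le(CpR)^m$. Integrating (10) and Lemma 9 in time proves (9), with polynomial factors in $m$ absorbed into $C^m$.

Finally, Lemma 8 gives $(1-u)_+\le2\phi$, and $\int\phi^p=\|\Phi\|_{2^*}^{2^*}\le(CpR)^{p/2}$. ∎

Overestimation needs a separate argument, because mass can be stored inside a cavity and released later. Where $\Phi$ is large we count mass linearly, so that the uncontrolled drift there has no effect. Put
$$
y=\min\{(u-1)_+,1\},\qquad \Psi(u)=y^p+p(u-2)_+ .
$$
The function $\Psi$ is convex and $C^{1,1}$.

**Lemma 11.** *At every time, $Y(t):=\int\alpha\Psi(u)\le(CpR)^{p/2}$.*

*Proof.* Fix $n$ as in Lemma 10.

*Step 1: a localized entropy.* Let $H(u)=\Psi(u)-1-p(u-2)$. Then $0\le H\le2p$ and
$$
H-uH'=2p-1-\Pi,\qquad\text{where}\quad 0\le\Pi:=u\Psi'-\Psi\le2py^{p-1}.
$$
Let $\chi=\chi_0(2^m\Phi)$, where $\chi_0$ is smooth and nonincreasing, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Where $\chi\ne0$ we have $\psi\ge\frac12$. Outside the set $E_t=\{\Phi(t,\cdot)>2^{-m-1}\}$ we have $\chi=1$. Using $\int\alpha u=1$, define
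$$
U=\int\alpha\chi^2H(u)-(p-1)=Y-\int\alpha(1-\chi^2)H(u).
$$
Then $U(0)\le0$ and $Y\le U+Cp|E_t|$. Projections can only decrease $\chi$, and hence $U$.

Between grid times, (3) and integration by parts give
$$
\begin{aligned}
U'={}&-\int\alpha\chi^2\Psi''(u)|\nabla u|^2-\int\alpha\chi^2a\Pi\\
&-(2p-1)\int\alpha\,\delta\cdot\nabla\chi^2+\int H(u)\big(\alpha\mathcal L\chi^2+2\operatorname{div}(\alpha\nabla\chi^2)\big).
\end{aligned}
$$
The second line is at most $C^pJ$, where
$$
J(t)=\int_{E_t}|\Delta\Phi|+|\nabla\Phi|^2+|\nabla\Phi|+|\mathcal L\Phi|+\psi|\delta||\nabla\Phi| .
$$
In the first line, $\Psi''(u)|\nabla u|^2\ge2|\nabla y^{p/2}|^2$. By (5) and $\chi|a|\le CG$,
$$
\Big|\int\alpha\chi^2a\Pi\Big|\le Cp\,\|G\|_q\,\|\chi y^{p/2}\|_{2^*}\,\|y\|_p^{p/2-1}.
$$
The Sobolev inequality gives $\|\chi y^{p/2}\|_{2^*}^2\le C(\|\chi\nabla y^{p/2}\|_2^2+\|\nabla\chi\|_2^2+Y)$. Absorbing the first of these terms by Young's inequality, we obtain
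$$
U'\le CY+Cp^2\|G\|_q^2\,Y^{1-2/p}+C^pJ. \tag{11}
$$

*Step 2: the cutoff terms.* Let $D$ be the right side of (9), and set $M=D^{d/(d-2)}=(CpR)^{p/2}$. The Sobolev and Markov inequalities give $|E_t|\le C^pM$.

Let $s=2(d+2)/(d-2)$. The embedding $H^{1+2/s}\subset L^s$ and interpolation give $\|\Phi\|_s^s\le C\|\Phi\|_{H^1}^{s-2}\|\Phi\|_{H^2}^2$. Hence
$$
\int_0^T|E_t|\,dt\le C^pD^{(d+2)/(d-2)} .
$$
By (7) and (9), each of the first four integrands of $J$ has space-time $L^2$ norm at most $C\sqrt D$. By Cauchy-Schwarz, their contribution to $\int_0^TJ$ is at most $C^pM$. In particular, $\int_0^T\!\int_{E_t}|\nabla\Phi|^2\le C^pM$. By (8), the last integrand contributes at most
$$
\int_0^T\|\psi\delta\|_p\,\|\nabla\Phi\|_{L^2(E_t)}\,|E_t|^{\frac12-\frac1p}\,dt\le C^p\sqrt R\,M^{1-1/p}\le C^pM .
$$

*Step 3: conclusion.* Integrating (11) gives
$$
Y(t)\le\bar Y(t):=(CpR)^{p/2}+\int_0^t\big(CY+Cp^2\|G\|_q^2Y^{1-2/p}\big).
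$$
Therefore $(\bar Y^{2/p})'\le C\bar Y^{2/p}+Cp\|G\|_q^2$. Grönwall's inequality and (8) finish the proof. ∎

Below the critical dimension, a small potential cannot open a cavity, and a continuity argument suffices. It is given in Appendix C.

**Lemma 12.** *If $d<2k$ and $R_k(f)\le c$, then $\sup_{t,x}|h|\le C\sqrt{R_k(f)}$.*

*Proof of Theorem 3.* If $R_k(f)=0$, then $\delta=0$ and $\rho=\alpha$. So assume $R_k(f)>0$. Part 1 follows from Lemma 12.

For the other parts we claim that
$$
\mathsf P_t(f;\eta)\le(Cp\,\varepsilon)^{p/2}, \tag{12}
$$
with $p=2d/(d-2k)$ if $d>2k$, and for every $p\ge4$ if $d=2k$. On the set $\{|h|>\eta\}$, for any $p\ge2$,
$$
\tfrac{1+u}2\le(C/\eta)^p\big((1-u)_+^p+\Psi(u)\big)\qquad\text{and}\qquad\tfrac{1+u}2\le(C/\eta)^p|\sqrt u-1|^p .
$$
If $d\ge3$ and $k\ge1$, the first inequality and Lemmas 10 and 11 give (12). The remaining cases are $k=0$ and $(d,k)=(2,1)$. They follow from the second inequality and (4), using $\|g\|_p^2\le Cp\|g\|_{H^1}^2$ in dimension two.

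Part 3 is (12). For part 2, choose $p=1/(eC\varepsilon)$ if this number is at least $4$. Otherwise the bound is trivial. ∎

*Proof of Theorem 5, part 1.* Let $\beta=d/(d-2)$. For all $u>0$,
$$u^\beta-1-\beta(u-1)\le C\big(|\sqrt u-1|^2+|\sqrt u-1|^{2\beta}\big).$$
Since $2\beta=2^*$, the Sobolev inequality and (4) give $\int\alpha u^\beta\le1+C(R_1+R_1^\beta)$. The logarithm of the right side is at most $CR_1$. ∎

## 5 Examples

**Setup.** We prescribe a density $\rho>0$ with $\rho_0=\alpha_0$ and a flux $j$ such that $\partial_t\rho+\operatorname{div}j=0$. The field $f=j/\rho$ then generates $\rho$, and $\rho\delta=j+\nabla\rho+\rho\nabla V$. We write $B_r$ for the ball of radius $r$ about the origin.

Fix $t_0\in(0,T]$ and let $\ell=(|x|^4+(t-t_0)^2)^{1/4}$. Take $r_1\le\min\{1/4,\sqrt{t_0}\}$ and $L\ge1$, and put $r_0=r_1e^{-L}$. We use the standard logarithmic cutoff
$$
\zeta=\zeta_0\big(L^{-1}\log(r_1/\ell)\big),
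$$
where $\zeta_0$ is smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

**Lemma 13.** *Let $\Xi$ be a smooth vector field on $[0,T]\times\overline{B_{1/3}}$ with $\Xi(t_0,0)=0$ and $\alpha+\operatorname{div}\Xi>0$. For $\eta\in(0,1]$, set*
$$\xi=\eta\zeta\Xi,\qquad \rho=\alpha+\operatorname{div}\xi,\qquad j=\alpha f^*-\partial_t\xi .$$
*There are constants $L_\Xi$ and $C_\Xi$, independent of $\eta$ and $r_1$, such that for $L\ge L_\Xi$ we have $\rho>0$ and*
$$
R_k(f)\le C_\Xi\,\eta^2\Big(r_1^{d+2}+L^{-2}\int_{r_0}^{r_1}r^{d-2k-1}dr\Big).
$$

*Proof.* Constants in this proof may depend on $\Xi$. Let $A=\{r_0\le\ell\le r_1\}$. We have $|\Xi|\le C\ell$, and $|\partial_t^b\nabla^i\zeta|\le CL^{-1}\ell^{-i-2b}1_A$ whenever $i+b\ge1$. Hence
$$
\rho=(1-\eta\zeta)\alpha+\eta\zeta(\alpha+\operatorname{div}\Xi)+O(1/L)\ge c
$$
for large $L$, and $|\nabla^i\rho|\le C(1+L^{-1}\ell^{-i}1_A)$. Moreover,
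$$\rho\delta=-\partial_t\xi+\nabla\operatorname{div}\xi+(\operatorname{div}\xi)\nabla V .$$
The Leibniz rule gives $|\nabla^i\delta|\le C\eta(1_{\{\ell\le r_1\}}+L^{-1}\ell^{-1-i}1_A)$. Since $\{\ell\le r\}$ has space-time volume proportional to $r^{d+2}$, integration proves the claim. ∎

**A Small Bump: Proof of Theorem 4.** Take $t_0=t$ and $\Xi=(2x_1\max\alpha,0,\dots,0)$. At time $t$ we have $u\ge1+2\eta>e^\eta$ on $B_{r_0}$, so $\mathsf P_t(f;\eta)\ge cr_0^d$.

If $d>2k$, choose $L=L_\Xi$ and $r_1=(c\varepsilon)^{1/(d-2k)}$. If $d=2k$, choose $r_1=\varepsilon$ and $L=2C_\Xi/\varepsilon$. For small $\varepsilon$, Lemma 13 gives $R_k(f)\le\varepsilon\eta^2$ in both cases, and $r_0^d=r_1^de^{-dL}$ gives the stated lower bounds. ∎

**A Cavity.** The next construction empties a ball except for a mass $\sigma$, and then compresses that mass to variance $\sigma$. Its cost stays bounded as $\sigma\to0$. Let $g_s$ be the density of $\mathcal N(0,sI)$ on $\mathbb R^d$.

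**Lemma 14.** *For every small $\sigma>0$ there is a smooth solution $(\hat\rho,\hat j)$ of the continuity equation on $(-\infty,3-\sigma]\times\mathbb R^d$, with time variable $\tau$ and $\hat\rho>0$, such that:*

1. *$(\hat\rho,\hat j)=(1,0)$ if $\tau\le0$ or $|x|\ge3$.*
2. *If $\tau\ge5/2$ and $|x|\le1$, then $\hat\rho=\sigma g_{3-\tau}$ and $\hat j/\hat\rho=-x/(2(3-\tau))$.*
3. *The field $\hat\delta=(\hat j+\nabla\hat\rho)/\hat\rho$ satisfies $\sum_{i\le k}\iint\hat\rho|\nabla^i\hat\delta|^2\le C$, uniformly in $\sigma$.*

*Proof.* Let $N=2k+2$. Choose a smooth radial function $\omega\ge0$ that vanishes on $B_1$, is at least $1$ outside $B_2$, equals $1$ outside $B_3$, and satisfies $\int(\omega^N-1)=0$. Let $\xi_0$ and $\Gamma_s$ be the smooth radial vector fields with divergences $\omega^N-1$ and $g_s$. Then $\xi_0$ vanishes outside $B_3$, and the heat equation gives $\partial_s\Gamma_s=\frac12\nabla g_s$. Let $\zeta_1$ be a cutoff equal to $1$ on $B_2$ and supported in $B_3$. Define
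$$
\hat\xi=\lambda(\tau)\big(\xi_0+\mu(\tau)\zeta_1\Gamma_{s(\tau)}\big),\qquad \hat\rho=1+\operatorname{div}\hat\xi,\qquad \hat j=-\partial_\tau\hat\xi .
$$
The smooth monotone functions $\lambda,\mu,s$ change in turn:

- On $[0,1]$, $\lambda$ rises from $0$ to $1$. It is constant on either side of this interval.
- On $[1,2]$, $\mu$ falls from a small fixed constant $\mu_0$ to $\sigma$, with $|(\mu^{1/N})'|\le C$. It is constant on either side of this interval.
- The function $s$ equals $1$ for $\tau\le2$ and equals $3-\tau$ for $\tau\ge5/2$.

Only $\mu$ depends on $\sigma$. Properties 1 and 2 follow directly. We verify positivity and property 3 region by region.

On $\{|x|\ge2\}$, the spatial derivatives of $\Gamma_s$ and $g_s$ are bounded uniformly in $s\le1$. For small $\mu_0$ we thus have $\hat\rho\ge1/2$ there, and the integrand is bounded. For $\tau\le1$, the pair $(\hat\rho,\hat j)$ is independent of $\sigma$, and $\hat\rho$ is a convex combination of two positive functions.

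Next consider the regions $\{1\le\tau\le2,\ |x|\le2\}$ and $\{\tau\ge2,\ 1\le|x|\le2\}$. In both, $\hat\rho=\omega^N+\gamma^N$, where $\gamma=(\mu g_s)^{1/N}$ and its spatial derivatives are uniformly bounded. Hence
$$|\nabla^i\hat\rho|\le C\hat\rho^{1-i/N}\qquad(i\le N).$$
In the first region, $|\nabla^i\hat j|\le C|\mu'|\le C\hat\rho^{1-1/N}$. In the second, $\hat j=-\frac12s'\nabla\gamma^N$. In either case, $|\nabla^i\hat j|\le C\hat\rho^{1-(i+1)/N}$ for $i\le k$. It follows that $|\nabla^i\hat\delta|\le C\hat\rho^{-(i+1)/N}$, and the integrand is bounded by the choice of $N$.

Finally, on $\{\tau\ge2,\ |x|\le1\}$ we have $\hat\rho=\sigma g_s$, and $\hat\delta=-(1-s'/2)\,x/s$ is linear in $x$. This region costs at most $C\sigma\int_2^{3-\sigma}s^{-2}d\tau\le C$. ∎

*Proof of Theorem 5, part 2.* Fix $\theta\in(0,1)$. Apply Lemma 13 with $t_0=T$, $\eta=1$ and
$$
\Xi(t,x)=\Big(\int_0^{x_1}\!\big(\theta-\alpha_T(z,x_2,\dots,x_d)\big)dz,\,0,\dots,0\Big)+\int_T^t(\alpha f^*)(t',x)\,dt' .
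$$
Here $\alpha+\operatorname{div}\Xi=\theta$ and $\partial_t\Xi=\alpha f^*$, so $(\rho,j)=(\theta,0)$ on $\{\ell\le r_0\}$. Since $d\ge2k$, the potential is at most $C_\Xi(r_1^{d+2}+1/L)$. Choose $r_1$ and $L$ to make this at most $\theta$.

Put $r=r_0/4$ and $\tau=3-\sigma+(t-T)/r^2$. Inside $\{\ell\le r_0\}$, replace $(\theta,0)$ by
$$
\rho=\theta\,\hat\rho(\tau,x/r),\qquad j=\theta r^{-1}\hat j(\tau,x/r).
$$
By property 1, the result is smooth. On the modified region, $\delta=r^{-1}\hat\delta+\nabla V$. The added cost is therefore at most $C\theta(r^{d-2k}+r^{d+2})$. Thus $R_k(f)\le C\theta$, with $C$ independent of $\theta$ and $\sigma$.

Keep $\theta$ and $r$ fixed and let $\sigma\to0$. On $B_r$ we have $\rho_T=\theta\sigma g_\sigma(x/r)$. By property 2, for small $\sigma$ and with $c'>0$ independent of $\sigma$,
$$
\mathrm{KL}(\alpha_T,\rho_T)\ge\frac{c'}\sigma,\qquad \int_0^T\|f-f^*\|_2^2\,dt\ge\frac{c'}\sigma,\qquad \int\alpha_Tu^\beta\ge c'\sigma^{\beta-d(\beta-1)/2}.
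$$
For the first bound, integrate the nonnegative function $\alpha\log(\alpha/\rho)-\alpha+\rho$ over $B_r\setminus B_{r/2}$. For $d\ge3$, the last exponent is negative exactly when $\beta>d/(d-2)$.

Now let $\theta_n\to0$ and choose $\sigma_n\to0$ sufficiently fast. By monotonicity of $D_\beta$, a single diagonal sequence works for all these $\beta$. ∎

## 6 Conclusion

We determined how the self-consistency potential controls the probability of a wrong log-density, for every Sobolev order and dimension and with no bound on the learned field. Each additional derivative makes errors rarer, and they disappear for small potential once $k>d/2$. Below that threshold, derivatives beyond the first do not extend the range of controlled Rényi divergences. For the original potential $R_2$, the failure probability is zero in dimensions up to three, exponentially small in dimension four, and of order $(R_2/\eta^2)^{d/(d-4)}$ in higher dimensions. We have not determined how the constants depend on $d$.

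## Appendix A. Proof of Proposition 1

Let $w=f-f^*=\delta-\nabla h$. The continuity equations for $\rho$ and $\alpha$ give
$$
(\partial_t+f\cdot\nabla)h=-\operatorname{div}w-w\cdot\nabla\log\alpha. \tag{13}
$$
Integrating against $\rho$, we find
$$
\frac d{dt}\mathrm{KL}(\rho_t,\alpha_t)=\int\rho\,w\cdot\nabla h=\frac12\int\rho\big(|\delta|^2-|w|^2-|\nabla h|^2\big).
$$
The first bound follows from $w\cdot\nabla h\le|\delta|^2/4$, and the second from $\mathrm{KL}\ge0$.

For the third, differentiate (13), with summation over repeated indices:
$$
(\partial_t+f\cdot\nabla)\partial_ih=-\partial_if_j\,\partial_jh-\partial_{ij}w_j-\partial_iw_j\,\partial_j\log\alpha-w_j\,\partial_{ij}\log\alpha .
$$
Multiply by $\rho\,\partial_ih$ and integrate. In the second term, integrate by parts in $x_j$ and use $\nabla\log\rho=\nabla h+\nabla\log\alpha$. This gives
$$
\frac12\frac d{dt}\int\rho|\nabla h|^2=\int\rho\Big(\nabla^2h:\nabla w-\nabla f^*(\nabla h,\nabla h)-\nabla^2\log\alpha(\nabla h,w)\Big).
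$$
The first term in parentheses equals $\nabla^2h:\nabla\delta-|\nabla^2h|^2$, which is at most $|\nabla\delta|^2/4$. The other two sum to at most $\kappa(|\nabla h|^2+|w|^2)$. Integrate in time and apply the second bound. ∎

## Appendix B. Proof of Lemma 2

Let $\nu=s'/2^*\ge1$ and $z=|g|^\nu$, which is Lipschitz. Expanding the square and using $\nu^2\le\nu(2\nu-1)$, we get
$$
\int|\nabla(\psi^\nu z)|^2\le\nu\int\nabla\psi\cdot\nabla(\psi^{2\nu-1}z^2)+\int\psi^{2\nu}|\nabla z|^2 .
$$
By admissibility, the first term on the right is at most $\nu\int\psi^{2\nu}z^2$. The Sobolev inequality for $\psi^\nu z=|\psi g|^\nu$ now yields
$$
\|\psi g\|_{s'}^{2\nu}\le C_d\nu^2\int|\psi g|^{2\nu-2}\psi^2(|g|+|\nabla g|)^2\le C_d\nu^2\,\|\psi g\|_{s'}^{2\nu-2}\,\big\|\psi(|g|+|\nabla g|)\big\|_s^2 .
$$
Hölder's inequality applies in the last step because $\mathcal X$ has volume one and
$$\frac{2\nu-2}{s'}+\frac2s=1-\frac2d-\frac2{s'}+\frac2s\le1 .$$
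Dividing by $\|\psi g\|_{s'}^{2\nu-2}$ proves the lemma. ∎

## Appendix C. Proof of Lemma 12

Since $k>d/2$, there is a finite $q\ge2$ with $q>d$ and $H^k\subset W^{1,q}\subset L^\infty$. Let $[0,t_*]$ be the largest initial interval on which $|u-1|\le1/2$. There $\rho\ge c$, so
$$\|\delta\|_\infty^2+\|\delta\|_{W^{1,q}}^2\le Ce_k(t).$$

By (3), $\partial_tu-\Delta u=g$ with $g=-v\cdot\nabla u-au$. Integration by parts gives
$$
\frac1q\frac d{dt}\int|\nabla u|^q\le\int|\nabla u|^{q-2}\big(-|\nabla^2u|^2+C|\nabla^2u||g|\big)\le C\|\nabla u\|_q^{q-2}\|g\|_q^2 .
$$
Therefore, for almost every $t\le t_*$,
$$
\frac d{dt}\|\nabla u\|_q^2\le C\|g\|_q^2\le C(1+e_k)\|\nabla u\|_q^2+Ce_k .
$$
If $R_k\le1$, Grönwall's inequality gives $\|\nabla u\|_q^2\le CR_k$ on $[0,t_*]$.

Since $\int\alpha(u-1)=0$, the function $u-1$ vanishes somewhere at each time. Morrey's inequality then gives $\|u-1\|_\infty\le C\sqrt{R_k}$. For small $R_k$ this is less than $1/2$, so $t_*=T$ by continuity. Finally, $|h|\le2|u-1|$. ∎
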